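\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Weighted EFX with Bounded Charity: Goods versus Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents have unequal entitlements, an allocation that is weighted envy-free up to any good (WEFX) or chore (XWEF) need not exist, even for two agents with additive preferences. We ask how many items must be left unallocated in order to recover the exact guarantee.

For goods, we prove that every instance with additive valuations has a WEFX allocation with $O(w_{\min}^{-35})$ unallocated goods, where the weights sum to one and $w_{\min}$ is the smallest of them. This holds for any number $n$ of agents, and the bound depends neither on the number of goods nor on their values. At least $n-1$ unallocated goods can be necessary, even when all weights are within a factor of two.

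For chores, we prove that no bound in terms of $n$ and $w_{\min}$ exists. There are arbitrarily large additive instances with six agents and bounded weight ratios in which every XWEF allocation leaves a constant fraction of the chores unallocated.
\end{abstract}

\section{Introduction}
Heirs, shareholders and coalition partners often divide indivisible items on which they have unequal claims. Such claims are modeled by \emph{weights}, and an agent envies another if she prefers the other's bundle after each bundle is scaled by its owner's weight \cite{CISZ}. Since envy cannot always be avoided, one asks that it vanish once an item is removed. The strongest standard requirement of this kind is \emph{envy-freeness up to any item} (EFX) \cite{CKMPSW}.

With equal weights and additive valuations, EFX allocations of goods exist for two and three agents \cite{PR,CGM}, and the general case is open. Hajiaghayi, Springer and Yami \cite{HSY} showed that weights change this picture. The weighted notions, WEFX for goods and XWEF for chores, can be unattainable with just two agents.

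Their counterexamples have four or five items, so they do not tell us how serious the obstruction is in a large instance. For equal weights there is a well-known answer. Chaudhury, Kavitha, Mehlhorn and Sgouritsa \cite{CKMS} proved that exact EFX can always be achieved by donating fewer than $n$ goods to charity, however many goods there are. Their proof passes bundles along envy cycles and hands minimal envied sets to the agents who envy them. Both steps break down with weights, because an agent may envy a bundle that is worth less to her than her own. To our knowledge, no bound independent of the number of items was known for general weights, even for two agents.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
 & Equal weights & Unequal weights, upper bound & Unequal weights, lower bound\\
\midrule
Goods & fewer than $n$ \cite{CKMS} & $O(w_{\min}^{-35})$ (Thm.~\ref{thm:main}) & $n-1$ (Thm.~\ref{thm:lower})\\
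Chores & at least $1$ \cite{HT} & none in terms of $n$ and $w_{\min}$ & $\Omega(m)$ for $n=6$ (Thm.~\ref{thm:chores})\\
\bottomrule
\end{tabular}
\caption{The worst-case number of items that must stay unallocated for exact envy-freeness up to any item, with $n$ additive agents, $m$ items, and weights summing to one.}
\label{tab:results}
\end{table}

\subsection{Our Contributions}
Our main result is a bounded charity theorem for weighted agents (Theorem~\ref{thm:main}). For any number of agents with additive valuations, an \emph{exact} WEFX allocation exists once a number of goods polynomial in $1/w_{\min}$ is donated. For a fixed weight vector this number is a constant. For weights within a constant factor of each other it is polynomial in $n$. The theorem is an existence result, and we have not tried to optimize the exponent.

The proof does not use envy cycles. It writes the envy between two agents as a difference of two numbers, which we call their \emph{levels}, plus a term that measures how their valuations disagree. We first build an allocation in which every disagreement term has the right sign and keeps it when certain goods are moved. We then move those goods to balance the levels, one scale of value at a time.

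Section~\ref{sec:lower} shows what cannot be improved. With weights within a factor of two, $n-1$ donated goods can be necessary (Theorem~\ref{thm:lower}). For such weights, the worst case therefore lies between $n-1$ and a polynomial in $n$. The same instance shows that a second guarantee of \cite{CKMS}, that nobody envies the charity, cannot be added to our theorem.

Chores behave differently (Section~\ref{sec:chores}). With six agents, three cost values and bounded weight ratios, a constant fraction of all chores may have to stay unallocated (Theorem~\ref{thm:chores}). With a larger constant number of agents, this happens for weights arbitrarily close to equal. Table~\ref{tab:results} summarizes the results.

\subsection{Further Related Work}
Suksompong \cite{Suk} surveys weighted fair division. Weighted envy-freeness up to \emph{one} item is always achievable for additive goods \cite{CISZ} and additive chores \cite{HSY,WZZ}. Earlier positive results for the ``any item'' notions either restrict the instance or relax the inequality. For two agents, \cite{HSY} obtain WEFX when the weight ratio is an integer, and Neoh and Teh \cite{NT} obtain a $1/4$-approximation for all weights. Exact allocations exist for binary additive goods \cite{NT} and chores \cite{LWZ}; see \cite{LWZ} for further special cases.

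Donating goods to achieve EFX was proposed by Caragiannis, Gravin and Huang \cite{CGH}. For additive valuations, the bound of \cite{CKMS} was lowered to $n-2$ in \cite{BCFF}. For chores with equal weights, $n-1$ unallocated chores suffice when costs take two values \cite{ZW}, and He and Tao \cite{HT} showed that a complete EFX allocation need not exist. Four of the agents in our chore instance follow the cost pattern of their example.

Several of our tools have predecessors. Certifying the absence of envy through path lengths comes from fair division with subsidies \cite{HS,KE}. Balancing the agents' spending at suitable prices appears in \cite{BKV}, and Mahara \cite{Mah} applies the KKM lemma to rescalings of the agents' costs. Turning disagreement between agents into slack goes back to Brams and Taylor \cite{BT} and is used for indivisible goods in \cite{GMV}. Our rounding lemma is a form of the argument of Beck and Fiala \cite{BF} and B\'ar\'any and Grinberg \cite{BG}.

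\section{Preliminaries and Basic Definitions}
\paragraph{Fair Allocation Problem.}
There is a set $\N$ of $n$ agents and a set $\M$ of $m$ items. Agent $i$ has a weight $w_i>0$ and a nonnegative additive valuation $v_i$ (for goods) or cost function $c_i$ (for chores). An \emph{allocation} gives the agents pairwise disjoint bundles, written $A_i$ for goods and $B_i$ for chores. The bundles need not cover $\M$, and the remaining items are \emph{unallocated}. For a function $f$ on items or agents, $f(X)$ denotes its sum over the set $X$. We write $x^+=\max\{x,0\}$.

\paragraph{Fairness Criteria.}
We use the notions of \cite{HSY}, in which the removed item may have value or cost zero.

\begin{definition}
An allocation of goods is \emph{WEFX} if, for all $i,j\in\N$ and $g\in A_j$,
\[
\frac{v_i(A_i)}{w_i}\ge \frac{v_i(A_j\setminus\{g\})}{w_j}.
\]
An allocation of chores is \emph{XWEF} if, for all $i,j\in\N$ and $b\in B_i$,
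\[
\frac{c_i(B_i\setminus\{b\})}{w_i}\le \frac{c_i(B_j)}{w_j}.
\]
\end{definition}

Both notions are unchanged if all weights, or all values of one agent, are multiplied by a positive constant. Weights sum to one except in the two counterexamples.

\paragraph{Two Tools.}
The first tool is the lemma of Knaster, Kuratowski and Mazurkiewicz.

\begin{lemma}[\cite{KKM}]\label{lem:kkm}
Let $F_1,\dots,F_n$ be closed subsets of the simplex $\{\alpha\in\mathbb R^n_{\ge0}:\sum_j\alpha_j=1\}$. If every point $\alpha$ lies in some $F_j$ with $\alpha_j>0$, then the sets have a common point.
\end{lemma}

The second turns a lottery into a deterministic choice. Its proof is in the appendix.

\begin{lemma}\label{lem:round}
Let finitely many goods be listed in order. Each has a finite set of options, with positive probabilities summing to one. Let $f_1,\dots,f_d$ be real functions of a good and one of its options. We can select an option $o_g$ for each good $g$ so that, for every $k$ and every nonempty initial segment $I$ of the list,
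\[
\Big|\sum_{g\in I}\big(f_k(g,o_g)-\mathbb E f_k(g,\cdot)\big)\Big|\le 2d\max_{g\in I,\;o}|f_k(g,o)|.
\]
\end{lemma}

\section{Weighted Division of Indivisible Goods}
We first show what a charity theorem for weighted agents cannot promise, and then prove the upper bound.

\subsection{Limits of Charity}\label{sec:lower}
The following instance is a many-agent relative of the two-agent example in \cite{HSY}.\footnote{All agents in it rank the goods in the same order, so it conflicts with the statement in \cite{HSY} that a common ranking guarantees a complete WEFX allocation. That statement cannot hold as written, since the two-agent counterexample of \cite{HSY} also has a common ranking. We do not use it.}

\begin{theorem}\label{thm:lower}
For all integers $n\ge2$ and $K\ge n$, there is an additive instance with $n$ agents and $w_{\max}<2w_{\min}$ in which every WEFX allocation leaves at least $n-1$ goods unallocated. If it leaves at most $K$ goods unallocated, then every agent values the unallocated set at least $\frac23(n-1)$ times as much as her own bundle.
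\end{theorem}

\begin{proof}
Agent 1 has weight $1$, and all others have weight $w=\frac12+\frac1{20n}$. There are $2n-1$ large goods, each worth $1$ to everyone. There are also $10(n+K)$ small goods, each worth $\delta=\frac1{20(n+K)}$ to agent 1 and $0$ to the others. Agent 1 values the small goods at $\frac12$ in total.

Take a WEFX allocation with at most $K$ unallocated goods, and let agent $j$ hold $k_j$ large goods. Suppose that $k_1\ge3$, or that $k_1=2$ and agent 1 holds a small good. Then every $j\ne1$ needs $k_j/w\ge2$, so $k_j\ge2$. There are not enough large goods for this.

Suppose next that $k_1=2$ and agent 1 holds no small good. Every $j\ne1$ then has $k_j\ge1$. If $j$ holds a small good, WEFX gives $v_1(A_j)-\delta\le2w$, so her small goods are worth at most $\frac1{10n}+\delta$ to agent 1. All small goods together are then worth at most $\frac1{10}+(n+K)\delta<\frac12$, a contradiction.

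Hence $k_1\le1$ and $v_1(A_1)\le\frac32<1/w$, which forces $k_j\le1$ for every $j$. So at least $n-1$ large goods are unallocated, and every agent values her own bundle at most $\frac32$.
\end{proof}

\subsection{A WEFX Procedure with Bounded Charity}

\begin{theorem}\label{thm:main}
Consider any number of agents with additive valuations and weights summing to one. Let $W$ be the smallest power of two with $W\ge\max\{2^{10},1/w_{\min}\}$. There is a WEFX allocation that leaves at most $W^{35}=O(w_{\min}^{-35})$ goods unallocated.
\end{theorem}

Call an instance \emph{generic} if all values are positive and, for each pair $i\ne j$, the ratios $v_i(g)/v_j(g)$ are distinct for distinct goods. Nearly all of the work goes into the following case, to which we reduce the theorem at the end of the section.

\begin{proposition}\label{prop:small}
Let $W\ge2^{10}$ be a power of two, and let the weights be at least $1/W$ and sum to one. Suppose that the instance is generic and that $v_i(g)\le W^{-33}v_i(\M)$ for all $i$ and $g$. Then some WEFX allocation leaves at most $26W^2$ goods unallocated.
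\end{proposition}

Until the proposition is proved, we assume its hypotheses, together with $n\ge2$ and $\M\neq\emptyset$. Note that $n\le W$. Put
\[
a=W^{-33},\qquad \tau=W^{17}a=W^{-16},\qquad C=W^{14}.
\]

We will choose a number $q_j$ for each agent $j$ and call $\Lambda_j=v_j(A_j)/w_j-q_j$ her \emph{level}. For any set $X$ of goods,
\begin{equation}\label{eq:split}
\frac{v_i(A_i)}{w_i}-\frac{v_i(X)}{w_j}
=\Big[\Lambda_i-\Big(\frac{v_j(X)}{w_j}-q_j\Big)\Big]
+\Big[\frac{v_j(X)-v_i(X)}{w_j}+q_i-q_j\Big].
\end{equation}
Steps 1--3 of Algorithm~\ref{alg:main} make the second bracket nonnegative for every bundle $X$ that $j$ may later hold. In the first bracket, each bundle is evaluated only by its owner, and Steps 4 and 5 deal with it.

\begin{algorithm}[t]
\caption{WEFX with bounded charity when all goods are small}\label{alg:main}
\begin{algorithmic}[1]
\STATE Define a lottery for each good, and rescale the valuations so that all agents make nearly equal payments.
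\STATE Collect the goods of thinly populated scales in a residue, and give it to the agent who values it most.
\STATE Round the lotteries of the other goods, and mark a few of these goods as movable.
\STATE Balance the levels by moving marked goods, from large scales to small ones.
\STATE Trim the bundles, and leave the trimmed goods unallocated.
\end{algorithmic}
\end{algorithm}

\subsubsection*{Step 1: Lotteries and payments}
Fix a good $g$, which we omit from the notation when it is clear. Rank the agents by decreasing value for $g$, breaking ties by index. Let $x_1\ge\dots\ge x_n$ be the values, let $x_{n+1}=0$, and let $T_r$ be the set of the first $r$ agents. Let $\kappa$ be the least $r$ with $x_{r+1}\le(1-W^{-4})x_r$.

The agents in $E(g)=T_\kappa$ are \emph{eligible} for $g$, and $p(g)=x_\kappa$ is its \emph{price}. Since $(1-W^{-4})^{-n}\le1+2W^{-3}$,
\begin{equation}\label{eq:elig}
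p\le v_i\le(1+2W^{-3})\,p\quad\text{if } i\in E,
\qquad
v_i\le(1-W^{-4})\,p\quad\text{if } i\notin E.
\end{equation}
Let $\gamma_r=x_r-x_{r+1}$ for $r<\kappa$ and $\gamma_r=0$ for $r\ge\kappa$. Define
\[
\delta^r_{ij}=\gamma_r\big(\one[j\in T_r]-\one[i\in T_r]\big).
\]
Every agent $i$ satisfies $v_i=p+\sum_{r:\,i\in T_r}\gamma_r-(p-v_i)^+$. Therefore
\begin{equation}\label{eq:diff}
v_j-v_i=\sum_r\delta^r_{ij}+(p-v_i)^+\qquad\text{whenever } j\in E.
\end{equation}

The \emph{lottery} of $g$ gives it to agent $j$ with probability $w_jz_j$. Here $z_j=(\kappa+1-r)/Z$ if $j$ has rank $r\le\kappa$, and $z_j=0$ otherwise. The normalizing constant $Z$ is at most $n$, so $1/W\le z_j\le W$ for eligible $j$.

Put $\zeta_r=(\kappa+\frac12-r)/Z$. For $r<\kappa$, this number lies halfway between the values of $z$ at ranks $r$ and $r+1$. Hence, for all $i,j,r$,
\begin{equation}\label{eq:mono}
\delta^r_{ij}\,(z_j-\zeta_r)\ge\frac{|\delta^r_{ij}|}{2W}.
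\end{equation}
The \emph{payment} of $j$ for $g$ is
\[
\pi_j=z_jv_j-\sum_{r:\,j\in T_r}\gamma_r\zeta_r .
\]
It satisfies $z_jp\le\pi_j\le z_jv_j$, and it is zero if $j$ is ineligible. Let $\Pi_j=\sum_g\pi_j(g)$. Payments are only a device of the analysis; no money changes hands.

\begin{lemma}\label{lem:scale}
Each valuation can be multiplied by a positive constant so that, afterwards, $v_i(g)\le a$, $\Pi_j\ge\frac13$ and $|\Pi_i-\Pi_j|\le4W^3a$ for all $i,j,g$.
\end{lemma}

The proof applies Lemma~\ref{lem:kkm} and is in the appendix. From now on the valuations are scaled in this way. Since $\pi_j\le2Wp$, the goods for which any given agent is eligible have total price at least $1/(6W)$.

\subsubsection*{Step 2: The residue}
A \emph{scale} is a number $2^k$ with $k\in\mathbb Z$; both $a$ and $\tau$ are scales. We split $\M$ into a set $R$ of \emph{regular} goods and a \emph{residue} $S$, starting from $R=\M$. Write
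\[
m_{ij}(t)=p\big(\{g\in R:\ i,j\in E(g),\ p(g)\le t\}\big),\qquad m_j(t)=m_{jj}(t).
\]
While there are an agent $j$ and a scale $t\le a$ with $0<m_j(t)<2Ct$, move the goods counted in $m_j(t)$ to $S$. Each pair $(j,t)$ is used at most once, so in the end
\begin{equation}\label{eq:res}
p(S)\le 4nCa\le4W^{15}a .
\end{equation}
For $t\ge a$ we still have $m_j(t)\ge\frac1{6W}-p(S)\ge2C\tau$. Thus
\begin{equation}\label{eq:mass}
m_j(t)=0\quad\text{or}\quad m_j(t)\ge2Ct\qquad\text{for every agent $j$ and scale $t\le\tau$.}
\end{equation}
Give the whole residue to an agent $s$ who maximizes $v_s(S)$.

We record two kinds of scale. Let $t_j\le a$ be the smallest scale with $m_j(t_j)>0$. Every regular good for which $j$ is eligible has price greater than $t_j/2$.

For $i\ne j$, let $t_{ij}=t_{ji}$ be the smallest scale $t\le2\tau$ such that $m_{ij}(t')\ge Ct'$ for all scales $t'$ with $t\le t'\le\tau$. The condition is vacuous for $t=2\tau$, so $t_{ij}$ exists. By its definition,
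\begin{equation}\label{eq:tij}
t_{ij}\ge\max\{t_i,t_j\},\qquad m_{ij}(t_{ij}/2)<C\,t_{ij}/2 .
\end{equation}
The scale $t_{ij}$ will determine how accurately the levels of $i$ and $j$ are balanced.

\subsubsection*{Step 3: Rounding}
Inequality \eqref{eq:mono} provides slack in proportion to the total disagreement between two agents. If that disagreement is concentrated on a few goods, rounding could destroy the slack. We therefore give the goods with the largest disagreements special treatment.

There are stages $r=1,\dots,n-1$. In stage $r$, go through the ordered pairs $(i,j)$ of distinct agents. Among the unreserved regular goods with $\delta^r_{ij}>0$, \emph{reserve} the $W^{10}$ with the largest $\delta^r_{ij}$, or all of them if there are fewer. These goods form the \emph{batch} $(r,i,j)$. At most $W^{13}$ goods are reserved in total. From here on, \emph{unreserved} means regular and never reserved. A good is \emph{$r$-late} if it is unreserved or was reserved after stage $r$.

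A good reserved in stage $k$ has $k<\kappa$. We replace its lottery by setting $z_j=\one[j\in T_k]/w(T_k)$, and we set $\zeta_r=1/w(T_k)$ for $r<k$. The numbers $\Pi_j$ keep their earlier values. Since $T_r\subset T_k$, such a good satisfies
\begin{equation}\label{eq:mono2}
\delta^r_{ij}\,(z_j-\zeta_r)\ge0\qquad\text{for all } i,j \text{ and } r<k .
\end{equation}

Now let each regular good choose a recipient by its lottery. Let each unreserved good also be \emph{marked} with probability $1/(2W^2)$, independently of its recipient. List the regular goods by increasing price, and apply Lemma~\ref{lem:round} to the following sums.
\begin{enumerate}
\item[(a)] For each batch $(r,i,j)$ and each pair $(k,l)$: the number of goods in the batch that have $\delta^r_{kl}>0$ and go to $l$.
\item[(b)] For each $r,i,j$: the sum of $\delta^r_{ij}$ over the $r$-late goods that go to $j$, and the sum of $|\delta^r_{ij}|$ over the marked goods.
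\item[(c)] For each $j$: the value to $j$ of the goods that go to $j$.
\item[(d)] For each $i,j$: the total price of the unreserved goods that go to $j$, split into four sums according to whether the good is marked and whether $i$ is eligible for it.
\end{enumerate}
There are $d\le2W^5$ sums, so the error factor $2d$ is at most $4W^5$. Let $A^0_j$ be the set of regular goods that $j$ receives. She is eligible for all of them. At this point her bundle is $A^0_j$, together with $S$ if $j=s$.

\begin{lemma}\label{lem:supply}
Let $i,j$ be agents, possibly equal, and let $t$ be a scale. Among the regular goods of price at most $t$ for which $j$ is eligible, let $G$ consist either of those for which $i$ is eligible or of those for which $i$ is not. If $p(G)\ge Ct$, then the marked goods of $A^0_j\cap G$ have total price at least $W^8t$, and so do the unmarked ones.
\end{lemma}

\begin{proof}
The unreserved goods of $G$ have total price at least $(W^{14}-W^{13})t$. Each goes to $j$ with probability at least $W^{-2}$, and independently has either marking status with probability at least $1/(2W^2)$. The goods of price at most $t$ form an initial segment of the list. By (d), each of the two totals is at least $(W^{14}-W^{13})t/(2W^4)-4W^5t\ge W^8t$.
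\end{proof}

Call a set $X\subseteq R$ \emph{admissible for $j$} if it arises from $A^0_j$ in two steps. First, add or remove any marked goods for which $j$ is eligible. Then remove at most $W^3$ further goods. The next lemma is the core of the proof.

\begin{lemma}\label{lem:pot}
There are numbers $q_1,\dots,q_n$ with the following properties.
\begin{enumerate}
\item[(i)] For all $i\ne j$ and every set $X$ that is admissible for $j$,
\[
\frac{v_j(X)-v_i(X)}{w_j}+q_i-q_j\ \ge\ \sum_{g\in X}\big(p(g)-v_i(g)\big)^+ .
\]
\item[(ii)] After Step 3, any two levels differ by at most $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r$. For $i\ne j$, let $\theta_{ij}=\theta_{ji}$ be the largest $|\delta^r_{ij}|$ over the $r$-late goods, or $0$ if there are none.

\emph{The goods of stage $r$ create slack.} If a good of $A^0_j$ was reserved in a stage $k\le r$, then $j\in T_k\subseteq T_r$, so the good has $\delta^r_{ij}\ge0$. Take the numbers $\delta^r_{ij}(g)$ for the stage-$r$ goods $g\in A^0_j$, drop the $W^3$ largest, and let $\lambda(i,j)\ge0$ be the sum of the rest. Let $\dist$ be the shortest-path distance in the complete directed graph on $\N$ with arc lengths $\lambda$. We claim that
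\begin{equation}\label{eq:dist}
\dist(i,j)+\dist(j,i)\ge\tfrac12W^8\theta_{ij}.
\end{equation}

Assume $\theta_{ij}>0$. Since $\delta^r_{ji}=-\delta^r_{ij}$, we may exchange $i$ and $j$ so that some $r$-late good has $\delta^r_{ij}=\theta_{ij}$. That good was not chosen for the batch $(r,i,j)$. So the batch has $W^{10}$ goods, and each has $\gamma_r\ge\theta_{ij}$, $i\notin T_r$ and $j\in T_r$.

Consider a simple path from $i$ to $j$. For each good of the batch, some arc $(k,l)$ of the path has $k\notin T_r$ and $l\in T_r$. One arc $(k,l)$ does so for at least $W^{9}$ goods of the batch. Any good of the batch with $\delta^r_{kl}>0$ has $\delta^r_{kl}\ge\theta_{ij}$ and goes to $l$ with probability at least $1/W$. By (a), agent $l$ receives at least $W^8-4W^5$ such goods. Thus $\lambda(k,l)\ge(W^8-4W^5-W^3)\theta_{ij}$, which proves \eqref{eq:dist}.

Put $h^r_j=\frac1n\sum_k\dist(k,j)$. Then
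\begin{equation}\label{eq:slack}
\lambda(i,j)+h^r_i-h^r_j=\frac1n\sum_k\big(\lambda(i,j)+\dist(k,i)-\dist(k,j)\big)\ge\tfrac12W^7\theta_{ij},
\end{equation}
because every summand is nonnegative and the one with $k=j$ is at least $\dist(i,j)+\dist(j,i)$.

\emph{The late goods lose less than this slack.} Put
\[
y^r_j=\sum_{g\ r\text{-late}:\ j\in T_r(g)}\gamma_r(g)\,\zeta_r(g),
\]
so that $y^r_j-y^r_i$ is the sum of $\delta^r_{ij}\zeta_r$ over the $r$-late goods. Let $\Delta$ be the sum of $|\delta^r_{ij}|$ over the unreserved goods. By (b), \eqref{eq:mono} and \eqref{eq:mono2},
\[
\frac1{w_j}\sum_{\substack{g\in A^0_j\\ r\text{-late}}}\delta^r_{ij}
\ \ge\sum_{g\ r\text{-late}}\delta^r_{ij}z_j-4W^6\theta_{ij}
\ \ge\ y^r_j-y^r_i+\frac{\Delta}{2W}-4W^6\theta_{ij}.
\]
Now replace $A^0_j$ by an admissible set $X$. By (b), adding and removing marked goods lowers the left side by at most $W\big(\Delta/(2W^2)+4W^5\theta_{ij}\big)$. The further removals lower it by at most $W^4\theta_{ij}$.

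So the $r$-late goods contribute at least $y^r_j-y^r_i-9W^6\theta_{ij}$ to $\delta^r_{ij}(X)/w_j$. The goods of stage $r$ contribute at least $\lambda(i,j)$, and those of earlier stages contribute at least $0$. With \eqref{eq:slack}, this gives
\[
\frac{\delta^r_{ij}(X)}{w_j}\ge(h^r_j+y^r_j)-(h^r_i+y^r_i).
\]
Define $q_j=\sum_{r=1}^{n-1}(h^r_j+y^r_j)$. Summing over $r$ and using \eqref{eq:diff} and $1/w_j\ge1$ proves (i).

\emph{The levels are close.} By (c), the quantity $v_j(A^0_j)/w_j-\sum_ry^r_j$ is within $4W^6a$ of $\sum_{g\in R}z_jv_j-\sum_ry^r_j$. An unreserved good contributes exactly $\pi_j(g)$ to the latter expression. A reserved good contributes between $0$ and $Wa$, both to this expression and to $\Pi_j$. By \eqref{eq:elig} and \eqref{eq:res}, the residue contributes between $0$ and $8W^{16}a$, both to $\Lambda_j$ and to $\Pi_j$. Finally, $0\le\sum_rh^r_j\le W^{13}a$.

Hence $|\Lambda_j-\Pi_j|\le9W^{16}a$ for every $j$, and (ii) follows from Lemma~\ref{lem:scale}.
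\end{proof}

\subsubsection*{Step 4: Balancing}
The numbers $q_j$ now stay fixed, while the levels change with the bundles. We balance the \emph{adjusted levels}
\[
\hat\Lambda_j=\Lambda_j+W^3t_j .
\]
The adjustment places an agent who holds only expensive goods slightly below one who also holds cheap goods. For a scale $t\le2\tau$, let $\Gamma_t$ be the graph on $\N$ whose edges are the pairs with $t_{ij}\le t$.

\begin{lemma}\label{lem:balance}
Marked goods can be moved to agents eligible for them so that, afterwards, $|\hat\Lambda_i-\hat\Lambda_j|\le12W^2t$ for every scale $t\le2\tau$ and all $i,j$ in the same component of $\Gamma_t$.
\end{lemma}

\begin{proof}
For each ordered pair $(j,i)$ and each scale $t$ with $t_{ij}\le t\le\tau$, set aside a \emph{stock}. It consists of marked goods of $A^0_j$ of price at most $t$ for which $i$ is eligible, and its total price lies between $4W^2t$ and $5W^2t$. The stocks can be chosen pairwise disjoint, greedily in order of increasing $t$. Indeed, Lemma~\ref{lem:supply} offers suitable goods of total price at least $W^8t$, and the earlier stocks from $A^0_j$ use at most $10W^3t$.

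We run rounds $t=\tau,\tau/2,\tau/4,\dots$ until $\Gamma_t$ has no edges. The invariant is that, after round $t$, adjusted levels in the same component of $\Gamma_t$ differ by at most $2W^2t$. By Lemma~\ref{lem:pot}(ii) and $t_j\le a$, it holds initially with $t=2\tau$.

In round $t$, treat each component of $\Gamma_t$ separately. It lies inside a component of $\Gamma_{2t}$, so its adjusted levels are within $4W^2t$ of their $w$-weighted mean $\bar\Lambda$. The numbers $e_j=w_j(\hat\Lambda_j-\bar\Lambda)$ sum to zero, and their absolute values sum to at most $4W^2t$. Hence a spanning tree of the component carries a flow with net outflow $e_j$ at each $j$ and with at most $4W^2t$ on each edge.

If an edge carries flow $f$ from $j$ to $i$, move goods of total price between $f-t$ and $f$ from the stock of $(j,i,t)$ to agent $i$. By \eqref{eq:elig}, both agents value the moved set within $t$ of $f$. Every adjusted level in the component therefore ends within $nWt\le W^2t$ of $\bar\Lambda$, which restores the invariant.

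Round $t$ changes each level by at most $5W^2t$. So all rounds after round $t$ together change each level by at most $5W^2t$, and the lemma follows.
\end{proof}

\subsubsection*{Step 5: Trimming}
Call distinct agents $i,j$ \emph{twins} if $t_i=t_j=t_{ij}$. Call the connected components of this relation \emph{groups}. The members of a group share a scale $t=t_j$ and are connected in $\Gamma_t$. By Lemma~\ref{lem:balance}, their levels differ by at most $12W^2t$.

Each group chooses a \emph{base level} $\beta$. If it does not contain the residue holder $s$, then $\beta$ is its lowest level. If it does, then $s$ discards unmarked regular goods of price at most $t$, one at a time, until her level is lowest in the group, and $\beta$ is her new level. She has enough such goods by \eqref{eq:mass} and Lemma~\ref{lem:supply} with $i=j=s$. Each of them lowers her level by at most $2Wt$.

Next, every member $j\ne s$ discards goods one at a time, for as long as some good can be discarded without taking her level below $\beta$. In the end, every member has $\Lambda_j\ge\beta$, and
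\begin{equation}\label{eq:min}
\frac{v_j(A_j\setminus\{g\})}{w_j}-q_j<\beta\qquad\text{for all members } j\ne s\text{ and all } g\in A_j .
\end{equation}
Trimming lowers the level of any agent $j$ by at most $13W^2t_j$. Each good she discards is worth more than $t_j/2$ to her, so she discards at most $26W^2w_j$ goods.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Only the trimmed goods are unallocated, and there are at most $26W^2$ of them. It remains to verify WEFX for a pair $i\ne j$.

Since $26W^2+1\le W^3$, the regular part of $A_j$ is admissible for $j$, even after one more good is removed. Also $v_s(S)\ge v_i(S)$. Let $X=A_j$, or let $j\ne s$ and $X=A_j\setminus\{g\}$. In both cases, \eqref{eq:split} and Lemma~\ref{lem:pot}(i) give
\begin{equation}\label{eq:final}
\frac{v_i(A_i)}{w_i}-\frac{v_i(X)}{w_j}\ \ge\ \Lambda_i-\Big(\frac{v_j(X)}{w_j}-q_j\Big)+\sum_{g'\in X\cap R}\big(p(g')-v_i(g')\big)^+ .
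\end{equation}

\emph{Case I: $i$ and $j$ are in the same group.} If $j=s$, then $\Lambda_i\ge\beta=\Lambda_j$, so $i$ does not envy $j$. If $j\ne s$, then $\Lambda_i\ge\beta$ and \eqref{eq:min} make the right side of \eqref{eq:final} nonnegative for every $X=A_j\setminus\{g\}$.

In the remaining cases $i$ and $j$ are in different groups, and we show that $i$ does not envy $j$. Take $X=A_j$ and $t=t_{ij}\ge\max\{t_i,t_j\}$. Lemma~\ref{lem:balance} and the bound on trimming give
\begin{equation}\label{eq:levels}
\Lambda_i-\Lambda_j\ge W^3(t_j-t_i)-25W^2t .
\end{equation}

\emph{Case II: $t_j=t$.} The agents are not twins, so $t_i\le t/2$. The right side of \eqref{eq:levels} is then positive.

\emph{Case III: $t_j\le t/2$.} By \eqref{eq:mass} and \eqref{eq:tij}, we have $m_j(t/2)-m_{ij}(t/2)\ge Ct/2$. By Lemma~\ref{lem:supply}, the unmarked goods of $A^0_j$ that have price at most $t/2$ and for which $i$ is ineligible have total price at least $W^8t/2$. None of them was moved in Step 4, and at most $26W^2$ were trimmed. Those still in $A_j$ therefore have total price at least $W^8t/4$.

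By \eqref{eq:elig}, the last sum in \eqref{eq:final} is then at least $W^4t/4$. By \eqref{eq:levels}, $\Lambda_i-\Lambda_j\ge-2W^3t$. So the right side of \eqref{eq:final} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat generic instances. Every instance is a limit of generic ones with the same weights, and there are finitely many allocations. So one allocation works along a subsequence, and its WEFX inequalities pass to the limit.

Start with all agents \emph{active} and all goods in a \emph{pool}. Repeat the following while at least two agents are active and some active agent $i$ values a good of the pool at more than $W^{-33}$ times her value for the pool. Remove that good from the pool and charge it to $i$. When an agent has been charged $W^{34}/2$ times, she receives the first good charged to her and becomes inactive. At most $W^{35}/2$ goods are charged in total.

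If one active agent remains, give her the pool. Otherwise, apply Proposition~\ref{prop:small} to the pool and the active agents, whose renormalized weights are still at least $1/W$. The active agents then satisfy WEFX among themselves, and at most $W^{35}/2+26W^2\le W^{35}$ goods are unallocated.

Inactive agents hold one good each, so every WEFX condition towards them holds. Finally, let $i$ be inactive, and let $V$ be her value for the pool just before her first charge. Her good is worth more than $W^{-33}V$. Her value for the final pool is at most
\[
(1-W^{-33})^{W^{34}/2}\,V\le e^{-W/2}\,V\le W^{-34}V .
\]
Hence $v_i(A_i)/w_i\ge W^{-33}V\ge v_i(A_j)/w_j$ for every active agent $j$.
\end{proof}

\section{Weighted Division of Indivisible Chores}\label{sec:chores}
Step 2 above hands the leftovers of all agents to a single agent. For goods this is harmless, since nobody values the leftovers highly. For chores, one agent's cheap leftovers may be costly for everyone else. We show that this difference is real.

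\begin{theorem}\label{thm:chores}
For arbitrarily large $m$, there is an instance with $m$ chores, six agents, additive costs taking three values, and $w_{\max}/w_{\min}\le20001$, in which every XWEF allocation leaves more than $10^{-9}m$ chores unallocated. For every $\varepsilon>0$, the same holds with $40004$ agents and $w_{\max}/w_{\min}\le1+\varepsilon$.
\end{theorem}

The weights in these instances vary with $m$. Let $H=20000$, let $D\ge10^{12}$ be an integer, and put $\ell=1000D$ and $\delta=0.4/D$. There are three classes of chores, with $|U|=(2H+4)\ell$ and $|P|=|Q|=D$. The cost of each chore is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $U$ & $P$ & $Q$\\ \hline
$c_1=c_2$ & $1$ & $\delta$ & $H$\\
$c_3=c_4$ & $1$ & $H$ & $\delta$\\
$c_5$ & $1$ & $1$ & $H$\\
$c_6$ & $1$ & $H$ & $1$
\end{tabular}
\end{center}
The weights are $w_5=w_6=H$ and
\[
w_i=\frac1{1+o_i/\ell}\quad(i\le4),\qquad (o_1,o_2,o_3,o_4)=\big(0,\tfrac12,\tfrac14,\tfrac34\big).
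\]
Agents 5 and 6 will keep everyone's cost per unit of weight close to $\ell$. At that load, the weights shift agents 1--4 by the offsets $o_i$, which their cheap chores cannot cancel.

We have $D/20>10^{-9}m$. Suppose, for a contradiction, that an XWEF allocation leaves at most $D/20$ chores unallocated. Write $L_i(k)=c_i(B_k)/w_k$ and $L_i=L_i(i)$. Every chore costs at most $H$ and every weight is at least $\frac12$, so
\begin{equation}\label{eq:coarse}
L_i\le L_i(k)+2H\qquad\text{for all } i,k .
\end{equation}
Each argument below has a mirror image, obtained by exchanging $P$ with $Q$ and agents $1,2,5$ with $3,4,6$.

\begin{lemma}\label{lem:offset}
For $i\le4$, we have $|c_i(B_i)-\ell|\le4D$ and $|L_i-c_i(B_i)-o_i|\le0.003$.
\end{lemma}

\begin{proof}
The total weight $\omega$ is at least $2H+4-2/\ell$, so $c_i(\M)\le\omega\ell+2+(H+1)D$ for every agent $i$. Averaging \eqref{eq:coarse} over $k$ with weights $w_k$ gives
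\[
L_i\le c_i(\M)/\omega+2H\le\ell+D\qquad\text{for all six agents.}
\]
The agents other than 5 therefore hold at most $(H+4)(\ell+D)$ chores of $U$. So agent 5 holds at least $H(\ell-2D)$ of them, and $L_5\ge\ell-2D$. For $i\in\{1,2\}$, inequality \eqref{eq:coarse} now yields
\[
c_i(B_i)\ge c_5(B_i)-D\ge w_i(L_5-2H)-D\ge\ell-4D .
\]
Agents 3 and 4 are symmetric, and $c_i(B_i)\le L_i\le\ell+D$ for $i\le4$. The second claim follows from $L_i=c_i(B_i)+o_i\,c_i(B_i)/\ell$.
\end{proof}

\begin{lemma}\label{lem:holder}
Agents 1 and 2 can be named $j,s$ so that $j$ holds no chore of $P$ and $s$ holds at least $0.8D$ of them. Likewise, agents 3 and 4 can be named $j',s'$ so that $j'$ holds no chore of $Q$ and $s'$ holds at least $0.8D$ of them.
\end{lemma}

\begin{proof}
For $i\in\{1,2\}$, the cost $c_i(B_i)$ is an integer plus $\delta|B_i\cap P|\in[0,0.4]$. Since $o_2-o_1=\frac12$, Lemma~\ref{lem:offset} gives $|L_1-L_2|\ge0.094$. If both agents held a chore of $P$, then XWEF and $c_1=c_2$ would give $|L_1-L_2|\le2\delta$. So one of them, $j$, holds none. The mirror argument yields $j'$.

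Let $k\in\{5,6\}$. As $B_j\cap P=\emptyset$, we have $L_k(j)\le L_j$. Applying \eqref{eq:coarse} twice gives $L_k\le L_j+2H\le L_j(k)+4H$, that is,
\[
c_k(B_k)-c_j(B_k)\le4H^2 .
\]
For $k=5$ this says $(1-\delta)|B_5\cap P|\le4H^2$, so $|B_5\cap P|\le8H^2$. Symmetrically, $|B_6\cap Q|\le8H^2$. For $k=6$ it says $(H-\delta)|B_6\cap P|-(H-1)|B_6\cap Q|\le4H^2$, so $|B_6\cap P|\le9H^2$.

Agents 3 and 4 each hold at most $(\ell+D)/H\le0.051D$ chores of $P$. Hence $s$ holds at least $D-0.05D-0.102D-17H^2\ge0.8D$ of them. The claim for $s'$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chores}]
Agent $j$ holds a chore of $U$. Otherwise $B_j\subseteq Q$, so $L_3(j)\le1$, contradicting \eqref{eq:coarse} and Lemma~\ref{lem:offset}. Removing this chore in the XWEF condition gives $L_j-L_s\le1/w_j\le1.001$.

The cost $c_j(B_j)$ is an integer, and $c_s(B_s)$ is an integer plus a number in $[0.32,0.4]$. The offsets of $j$ and $s$ differ by $\frac12$. By Lemma~\ref{lem:offset}, the difference $L_j-L_s$ is an integer plus a number in $[0.094,0.186]$. Therefore $L_j-L_s\le0.186$.

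Agent $s$ holds a chore of cost $\delta$, and $c_s(B_{j'})\le c_{j'}(B_{j'})$ because $B_{j'}\cap Q=\emptyset$. So XWEF gives $L_s\le L_{j'}+2\delta$, and hence $L_j\le L_{j'}+0.19$. Together with the mirror argument, we obtain
\[
|L_j-L_{j'}|\le0.19 .
\]
However, $c_j(B_j)$ and $c_{j'}(B_{j'})$ are integers, and $o_j-o_{j'}$ is an odd multiple of $\frac14$. Lemma~\ref{lem:offset} thus gives $|L_j-L_{j'}|\ge0.244$, a contradiction.

For the second statement, replace each of agents 5 and 6 by $H$ copies of weight $1$. The weight ratio is then at most $1+1/\ell$. Given an XWEF allocation, merge the bundles of the copies of each agent. By averaging over the copies, the resulting six bundles satisfy \eqref{eq:coarse}. Agents 1--4 still satisfy XWEF among themselves. The argument above used no other fairness condition.
\end{proof}

\section{Conclusions and Future Work}
The counterexamples of \cite{HSY} for goods and for chores are near mirror images, but the two failures differ in size. For additive goods, exact fairness up to any item is recovered by donating a number of goods that depends only on the smallest entitlement. For additive chores, a constant fraction of the items may have to be set aside, even when the entitlements are almost equal.

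The main question we leave open is whether the bound for goods can be made to depend on $n$ alone. Our lower bound does not exclude that $n-1$ goods suffice for all weights. Our proof uses the KKM lemma, and we do not claim an efficient algorithm. For chores, the weights in Theorem~\ref{thm:chores} change with $m$, so the theorem does not say what happens for a single fixed vector of unequal weights.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We process the goods in order and modify their distributions, never enlarging a support. Call a good \emph{undecided} if its support has at least two options. After the first $h$ goods are processed, we maintain two properties. The $d$ expected sums over these goods have their original values, and at most $d$ of these goods are undecided.

Suppose that adding the next good creates $d+1$ undecided goods. For each of them, pick two options in its support and shift probability $\epsilon_g$ from one to the other. Preserving the expected sums imposes $d$ homogeneous linear equations on the $d+1$ numbers $\epsilon_g$. Move along a nonzero solution until some probability reaches zero. Repeat this until one good is decided.

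After the last good, give each undecided good any option in its support. Now let $I$ consist of the first $h$ goods. When they had just been processed, their expected sums were exact, and all but at most $d$ of them already had their final options. Each of the others has since changed its contribution to the $k$-th sum by at most $2\max_{g\in I,\,o}|f_k(g,o)|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
For $\alpha$ in the simplex, let $\Pi_j(\alpha)$ be the total payment of $j$ under the valuations $\alpha_1v_1,\dots,\alpha_nv_n$. The definitions of Step 1 still apply, since every good has positive value for some agent.

Let $F_j$ be the closure of the set of points at which $\Pi_j(\alpha)=\max_i\Pi_i(\alpha)$. An agent with $\alpha_j=0$ is never eligible and pays nothing, whereas the largest total payment is positive. So Lemma~\ref{lem:kkm} gives a point $\alpha^*$ common to all the sets $F_j$. Put $V=\sum_g\max_i\alpha_i^*v_i(g)$. By hypothesis,
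\[
\alpha^*_iv_i(g)\le a\,\alpha^*_iv_i(\M)\le aV\qquad\text{for all } i,g .
\]

Call $g$ \emph{exceptional} if there are $i\ne k$ with $\alpha_i^*,\alpha_k^*>0$ such that $\alpha^*_iv_i(g)/(\alpha^*_kv_k(g))$ equals $1$ or $1-W^{-4}$. By genericity, there are at most $2n^2$ exceptional goods. For any other good, the eligible agents and their order are constant near $\alpha^*$, so its payments are continuous at $\alpha^*$. For an exceptional good, each payment lies between $0$ and $WaV+o(1)$ as $\alpha\to\alpha^*$.

Approach $\alpha^*$ through points at which $\Pi_j$ is largest. In the limit,
\[
\Pi_j(\alpha^*)\ge\Pi_i(\alpha^*)-4n^2WaV\ge\Pi_i(\alpha^*)-4W^3aV\qquad\text{for all } i,j .
\]
Moreover, $\pi_j\ge z_jp$ and $\sum_jw_jz_j=1$ give $\sum_jw_j\Pi_j(\alpha^*)\ge p(\M)\ge V/2$. Hence $\Pi_j(\alpha^*)\ge V/3$ for every $j$, and in particular $\alpha^*_j>0$. Payments scale linearly when all values are multiplied by a common factor, so the multipliers $\alpha^*_j/V$ have the required properties.
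\end{proof}

\end{document}
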